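\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\com}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\im}{\mathrm{j}}
\newcommand{\Lin}{\mathcal{L}_{in}}
\newcommand{\Lout}{\mathcal{L}_{out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textit{Proof}: }{\hfill$\square$\par\medskip}

\begin{document}
\title{Consensus on the average without gain tuning in almost all sparse directed networks with degrees at least two and locally bounded time-delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear protocol that computes an average over a directed graph by giving each agent a storage (surplus) variable. On general unbalanced graphs its convergence is guaranteed only if a gain $\varepsilon$ is small, to an extent that depends on the whole network. We prove that this restriction disappears on typical sparse networks. Prescribe in- and out-degrees that are at least two, with bounded second moment and with mean bounded away from two. Give agent $i$, of total degree $d_i$, a constant delay $\tau_i$, the ratios between the delays being fixed independently of the wiring. Then almost every large digraph with these degrees reaches the exact average simultaneously for all gains $\varepsilon>0$ and delays such that $\tau_i(\varepsilon+d_i)\le 1/4$. The rate is at least $\gamma\min\{\varepsilon,1/\varepsilon\}$, with $\gamma$ independent of the size of the network. Without the condition on the mean degree, the same holds on any bounded range of gains. Examples show that the minimum degree cannot be lowered and that, on regular graphs, the delay bound and the dependence of the rate on $\varepsilon$ are optimal up to constants.
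\end{abstract}

\section{Introduction}

A network reaches consensus on the average when every agent, using information from its neighbors only, converges to the mean of the initial states. The topology is usually unknown when the interaction rule is designed, so its parameters should be chosen from local data. In \cite{OM} it is shown that Laplacian feedback solves the problem on strongly connected digraphs that are balanced, and the delay margin is computed for undirected graphs.

In \cite{FGS} unbalanced graphs are addressed by adding to each agent a variable that records the changes of its state, so that the sum of all variables is preserved.

In \cite{CI} a discrete time protocol of this type is proved to converge on every strongly connected digraph if the gain $\varepsilon$, which feeds the storage back into the state, is small enough. The general bound given there is $\varepsilon<(1-|\lambda_3|)^n/(20+8n)^n$, where $n$ is the number of agents and $1-|\lambda_3|$ is a spectral gap. The authors point out that a valid gain requires non-local information.

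In \cite{ZSF}, the starting point of this work, the protocol is stated in continuous time with a delay common to all agents. Stability is proved for small gain and small delay, both depending on the graph. In the six-agent simulations of that paper, however, the best gain is about $1.1$. Heterogeneous delays are left as an open problem.

In \cite{MC} the discrete time protocol is adapted to heterogeneous communication delays, again with a gain to be tuned. Ratio consensus \cite{HC} tolerates such delays without tuning, but it is nonlinear and each agent must know its own state without delay.

In \cite{TBS} it is shown that consensus laws of order two or more with fixed gains lose stability along many growing families of graphs. The storage protocol has the same weakness (Section~\ref{sec:ex}), so no fixed gain works on all digraphs. This leaves open whether the need for tuning is the rule or the exception.

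In \cite{Co} the second eigenvalue of the random walk on a random digraph with prescribed bounded degrees is bounded from above. The regular case is reproved in \cite{CLZ} by the characteristic polynomial method of \cite{BCG}; see \cite{BZ,HH} for recent lower bounds and limiting spectra. In \cite{NM} stability thresholds for scalar dynamics on such graphs are derived by the non-rigorous cavity method. For regular graphs and a common delay, the roots of the storage protocol can be located with \cite{Co}. In general this is not possible, because the two Laplacians and the matrix of the delays do not commute.

In this paper we show that the need for tuning is the exception. We consider prescribed in- and out-degrees that are at least two and have bounded second moment, and constant delays whose ratios do not depend on the wiring. The contributions are the following.
\begin{itemize}
\item If the mean degree is bounded away from two, almost every digraph with these degrees is stable for \emph{all} gains at once, as long as each agent satisfies the local bound $\tau_i(\varepsilon+d_i)\le1/4$. Otherwise this holds on any bounded range of gains (Theorem~\ref{th:roots}).
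\item Under the same conditions the limit is the exact average and the rate does not depend on $n$. For a fixed gain, a given relative accuracy is reached in time $O(\log n)$ (Theorem~\ref{th:conv}).
\item We show by examples that ``almost every'' cannot become ``every'', that degree one cannot be allowed, and that the constant $1/4$ cannot be raised to $\pi$.
\end{itemize}

Section~\ref{sec:pre} fixes the notation and the class of networks. Section~\ref{sec:prot} describes the protocol. Section~\ref{sec:conv} contains the results and their proofs. Section~\ref{sec:ex} presents the examples, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Let $\mathcal G$ be a digraph on $\{1,\ldots,n\}$, and let $A_{ij}$ be the number of links through which $i$ receives from $j$. The in- and out-degrees are $a_i=\sum_jA_{ij}$ and $b_i=\sum_jA_{ji}$, and $m=\sum_ia_i=\sum_ib_i$. We put
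$$d_i=a_i+b_i,\qquad \delta_i=\min\{a_i,b_i\},\qquad w_i=a_ib_i/m .$$
The Laplacians $\Lin=\diag(a_i)-A$ and $\Lout=\diag(b_i)-A$ satisfy $\Lin\mathbf 1=\mathbf 0$ and $\mathbf 1^T\Lout=\mathbf 0^T$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the order of Hermitian matrices, $\im$ for the imaginary unit, and $(m)_q=m(m-1)\cdots(m-q+1)$.

For each $n$ a degree sequence is prescribed, subject to the following standing assumption.

\begin{assumption}\label{as:deg}
$a_i,b_i\ge2$ for all $i$, and $\sum_id_i^2\le\Gamma n$ for a constant $\Gamma$.
\end{assumption}

Thus $2n\le m\le\sqrt\Gamma\, n/2$ and $\sum_iw_i\le\Gamma$. No balance is required, and degrees of order $\sqrt n$ are allowed. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

A property holds for \emph{almost every digraph} if, among the digraphs with the prescribed degrees and no loops or repeated links, the fraction that has it tends to one as $n\to\infty$. In the proofs we use the \emph{configuration model}: agent $i$ has $a_i$ input ports and $b_i$ output ports, and inputs are matched to outputs by a uniformly random bijection. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

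\begin{propo}\label{pr:simple}
A property that holds w.h.p.\ in the configuration model holds for almost every digraph.
\end{propo}
\begin{proof}
Conditioned on having no loops or repeated links the model is uniform, so it suffices to bound the probability of this event from below. Each bad event $B$ prescribes one pair of ports (a loop) or two pairs (a repeated link). Their probabilities sum to at most $\sum_iw_i+(\Gamma n)^2/(m)_2=O(1)$. Those that involve a given port sum to $O(\max_id_i/m)=o(1)$. By \cite{LS}, joining the events that share a port gives a negative dependency graph. The Lov\'asz local lemma with weights $2\mathbb P(B)$ then gives the lower bound $\prod_B(1-2\mathbb P(B))\ge c$ for large $n$.
\end{proof}

\section{Consensus on the average protocol}\label{sec:prot}

Agent $i$ has a state $x_i$ and a storage variable $z_i$. It applies the rule of \cite{ZSF} with its own delay $\tau_i$, which affects all the data it uses, including its own variables:
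\begin{equation}\label{eq:prot}
\begin{aligned}
\dot x_i(t)&=[-\Lin x+\varepsilon z]_i(t-\tau_i),\\
\dot z_i(t)&=[\Lin x-\Lout z-\varepsilon z]_i(t-\tau_i),
\end{aligned}
\end{equation}
with $x(t)=x_0$ and $z(t)=\mathbf 0$ for $t\le0$. The characteristic matrix of \eqref{eq:prot} is
$$\Xi(s)=sI-e^{-s\mathcal T}M(\varepsilon),\qquad
M(\varepsilon)=\begin{bmatrix}-\Lin&\varepsilon I\\ \Lin&-\Lout-\varepsilon I\end{bmatrix},$$
where $\mathcal T=\diag(\tau_1,\ldots,\tau_n,\tau_1,\ldots,\tau_n)$.

We write $\tau_i=\tau\nu_i$. The \emph{profile} $\nu_1,\ldots,\nu_n\ge0$, not identically zero, is arbitrary but is prescribed together with the degrees. The scale $\tau\ge0$ and the gain may be chosen after the graph is known. A constant profile gives the model of \cite{ZSF}. The range of gains $(0,\bar\varepsilon)$ is subject to a second standing assumption.

\begin{assumption}\label{as:gain}
Either $\bar\varepsilon=\infty$ and $m\ge(2+\eta)n$ for a constant $\eta>0$, or $\bar\varepsilon$ is an arbitrary finite constant.
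\end{assumption}

We call the pair $(\varepsilon,\tau)$ \emph{admissible} if $0<\varepsilon<\bar\varepsilon$ and
\begin{equation}\label{eq:adm}
\tau_i(\varepsilon+d_i)\le\tfrac14,\qquad i=1,\ldots,n .
\end{equation}
We normalize the profile by $\max_i\nu_id_i=1/4$. Then $\nu_i\le1/16$, and admissible pairs have $\tau\le1$.

\section{Convergence properties}\label{sec:conv}

We first separate the agents from the wiring. For $p=(s,\kappa,\sigma)\in\com^3$ let $|p|=\max\{|s|,|\kappa|,|\sigma|\}$, $e_i=e^{\sigma\nu_i}$ and
$$D_i=\begin{bmatrix}a_i&0\\0&b_i\end{bmatrix},\qquad
E_i(p)=\begin{bmatrix}se_i&-\kappa\\ \kappa e_i&se_i\end{bmatrix},\qquad T_i(p)=(D_i+E_i(p))^{-1}.$$
Define the block matrix $X$, the $2\times2$ matrix $H$ and the function $h$ by
\begin{equation}\label{eq:XH}
X=[A_{ij}T_i]_{i,j=1}^n,\qquad H=\sum_iw_iT_i,\qquad h=\det(I-H).
\end{equation}
Suppose that $s\neq0$, $\kappa^2=\varepsilon s$ and $\sigma=\tau s$. Let $U$ be the matrix that adds the first block row to the second, and let $V=\diag(I,(\varepsilon/\kappa)I)$. Ordering the coordinates agent by agent, we have
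\begin{equation}\label{eq:red}
VUe^{s\mathcal T}\,\Xi(s)\,V^{-1}=\diag(D_i+E_i)\,(I-X).
\end{equation}
The plan is to show that $h$ does not vanish in the region of interest, and that $\det(I-X)$ is close to $h$ up to a non-vanishing factor. The imbalance of the graph is absorbed by the identity
\begin{equation}\label{eq:id}
\sum_iw_iD_i^{-1}=\frac1m\sum_i\diag(b_i,a_i)=I .
\end{equation}

Let $\mathcal K$ be the set of points $(s,\sqrt{\varepsilon s},\tau s)$ with $\Re s\ge0$ and $(\varepsilon,\tau)$ admissible. On $\mathcal K$ we put $\varphi=\arg\kappa\in[-\pi/4,\pi/4]$, with $\varphi=0$ at the origin. The next result places all the agents in a common half-plane, in the spirit of the decentralized certificates of \cite{LV}.

\begin{propo}\label{pr:agent}
For $p\in\mathcal K$ every $T_i$ exists and, for all $u\in\com^2$,
\begin{gather}
\|T_i\|\le\frac{10}{\delta_i+|s|},\qquad T_i^*T_i\preceq\frac{D_i^{-1}}{\min\{4,\,1+|s|/10\}},\label{eq:loc1}\\
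\Re\left(e^{-\im\varphi}u^*(D_i^{-1}-T_i)u\right)\ge\frac{c}{d_i}\min\{1,|p|^2\}\,\|T_iu\|^2.\label{eq:loc2}
\end{gather}
In particular $\|T_i\|^2\le1/2$.
\end{propo}
\begin{proof}
Let $u=(D_i+E_i)v$ and note that $|e_i|\ge1$. Since $u^*(D_i^{-1}u-v)=v^*E_iv+\|D_i^{-1/2}E_iv\|^2$, the left side of \eqref{eq:loc2} is at least
\begin{equation}\label{eq:low}
\Re(e^{-\im\varphi}v^*E_iv)+\frac{\|E_iv\|^2}{\sqrt2\,d_i}.
\end{equation}

\emph{Case $|s|\tau_i\le1/2$.} The Hermitian part of $e^{-\im\varphi}E_i$ has diagonal entries at least $|se_i|\cos(\pi/4+1/2)\ge0.28|se_i|$. Its off-diagonal entries have modulus
$$\tfrac12|\kappa|\,|e_i-1|\le\tfrac12|se_i|\sqrt{\varepsilon\tau_i\cdot|s|\tau_i}\le0.18|se_i| .$$
Hence $\Re(e^{-\im\varphi}v^*E_iv)\ge|s|\|v\|^2/10$ and
$$|v^*u|\ge\tfrac1{\sqrt2}\,v^*D_iv+\tfrac1{10}|s|\|v\|^2 .$$
This gives the first bound in \eqref{eq:loc1}. Together with $|v^*u|^2\le(v^*D_iv)(u^*D_i^{-1}u)$ it also gives
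\begin{equation}\label{eq:half}
u^*D_i^{-1}u\ge\tfrac12v^*D_iv+\tfrac1{10}|s|\|v\|^2 ,
\end{equation}
and the second bound follows from $D_i\succeq2I$. This is where degree two is needed. If $|s|\ge|p|/4$, the first term of \eqref{eq:low} proves \eqref{eq:loc2}. Otherwise $|\kappa|=|p|$ and $\|E_iv\|\ge(|\kappa|-2|s|)\|v\|\ge|p|\|v\|/2$, so the second term does.

\emph{Case $|s|\tau_i>1/2$.} By \eqref{eq:adm}, $|s|>2(\varepsilon+d_i)$. Since $|\kappa|\le|s|/4+\varepsilon$,
$$\|E_iv\|\ge(|s|-|\kappa|)\|v\|\ge(d_i+|s|/4)\|v\|\ge\tfrac32d_i\|v\| .$$
Thus $\|u\|\ge(\delta_i+|s|/4)\|v\|$, and so $\|u\|^2\ge\delta_i|s|\|v\|^2\ge4d_i\|v\|^2$. This proves \eqref{eq:loc1}. Finally $|v^*E_iv|\le2\|E_iv\|^2/(3d_i)$ and $2/3<1/\sqrt2$, so \eqref{eq:low} is at least $c\|v\|^2$.
\end{proof}

The comparison of $\det(I-X)$ with $h$ will require, for some constants $C_0$ and $\theta<1$, that
\begin{equation}\label{eq:cond}
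\|T_i\|\le\frac{C_0}{\delta_i},\qquad\|T_i\|^2\le\theta\quad(i=1,\ldots,n),\qquad\sum_iw_iT_i^*T_i\preceq\theta I .
\end{equation}

\begin{propo}\label{pr:mean}
For every $R$ there are constants $r_0,c,C,C_0>0$ and $\theta<1$ such that the following holds for all $p_0\in\mathcal K$ with $|p_0|\le R$. We have $|h(p_0)|\ge c\min\{1,|p_0|^4\}$. On the polydisc $|p-p_0|<2r_0$ the $T_i$ are holomorphic, \eqref{eq:cond} holds, and $|h(p)-h(p_0)|\le C|p-p_0|$.
\end{propo}
\begin{proof}
By \eqref{eq:id}, $I-H=\sum_iw_i(D_i^{-1}-T_i)$. At least $n/2$ agents have $d_i^2\le2\Gamma$, and for them $w_i\ge4/m$ and $\|T_iu\|\ge c\|u\|$. Summing \eqref{eq:loc2} shows that the least singular value of $I-H(p_0)$ is at least $c\min\{1,|p_0|^2\}$. This proves the first claim.

On bounded sets the $E_i$ are Lipschitz uniformly in $i$. So if $\|T_i(p')\|\le1$ and $p$ is close to $p'$,
\begin{equation}\label{eq:pert}
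T_i(p)=\big(I+O(|p-p'|)\big)\,T_i(p').
\end{equation}
It is therefore enough to prove that $\sum_iw_iT_i^*T_i\preceq(1-c)I$ at $p_0=(s,\kappa,\sigma)$. If $|s|$ is bounded away from zero, this follows from \eqref{eq:id} and \eqref{eq:loc1}. If $|s|$ is small and $\bar\varepsilon<\infty$, then $p_0$ is close to the origin, where the sum is $\sum_iw_iD_i^{-2}\preceq I/2$.

If $|s|$ is small and $\bar\varepsilon=\infty$, then $p_0$ is close to $(0,\kappa,0)$, and it suffices to consider this point. There $e^{-\im\varphi}E_i$ is skew-Hermitian, so \eqref{eq:half} holds and
$$\sum_iw_iT_i^*T_i\preceq I-\tfrac12\sum_iw_iT_i^*(D_i-2I)T_i .$$
We have $\sum_i(a_i-2)\ge\eta n$, and the agents with $d_i>2\Gamma/\eta$ contribute at most $\eta n/2$. Hence at least $cn$ agents $i$ have $a_i\ge3$ and $d_i\le2\Gamma/\eta$. Likewise at least $cn$ agents $j$ have $b_j\ge3$ and $d_j\le2\Gamma/\eta$. The first row of $T_i$ is a non-zero multiple of $(b_i,\kappa)$, and the second row of $T_j$ is a non-zero multiple of $(-\kappa,a_j)$. These rows are independent, because $\Re(b_ia_j+\kappa^2)\ge4$. By compactness,
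$$T_i^*(D_i-2I)T_i+T_j^*(D_j-2I)T_j\succeq cI$$
for all such pairs. Averaging over the pairs and using $w_i\ge4/m$ completes the proof.
\end{proof}

We now turn to the wiring. In the next three propositions the $T_i$ are any deterministic $k\times k$ matrices that satisfy \eqref{eq:cond}, with $k$ fixed, and $X,H,h$ are given by \eqref{eq:XH} in the configuration model. All estimates are uniform over such matrices. For a word $\mathbf i=(i_1,\ldots,i_\ell)$ let $w_{\mathbf i}=w_{i_1}\cdots w_{i_\ell}$ and $T_{\mathbf i}=T_{i_1}\cdots T_{i_\ell}$. Iterating \eqref{eq:cond} gives
\begin{equation}\label{eq:words}
\|T_{\mathbf i}\|^2\le\theta^\ell,\qquad\sum_{\mathbf i}w_{\mathbf i}\|T_{\mathbf i}\|_F^2\le k\theta^\ell .
\end{equation}

\begin{propo}\label{pr:walks}
For each fixed $\ell\ge1$, with $C$ independent of $\ell$,
$$\Ex\|X^\ell\|_F^2\le Cn\theta^\ell+o(n),\qquad\Ex|\tr X^\ell-\tr H^\ell|\le C\ell\,\theta^{\ell/2}+o(1).$$
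\end{propo}
\begin{proof}
Expand into walks, and group the terms by the shape of the multigraph $\mathcal F$ formed by the links they use. There are finitely many shapes. A given set of $q$ compatible pairs of ports is present with probability $1/(m)_q$. Let a vertex of $\mathcal F$ have in-degree $u$ and out-degree $v$. If it is placed at agent $i$, there are at most $a_i^ub_i^v$ choices of ports, and the term contains at least $u$ factors $T_i$ or $T_i^*$. Since $a_ib_i\le\delta_id_i$,
\begin{equation}\label{eq:deg}
a_i^ub_i^v\|T_i\|^u\le C_0^{\min\{u,v\}}d_i^{\max\{u,v\}} .
\end{equation}
Moreover $\sum_id_i^t=O(n^{\max\{1,t/2\}})$. So the terms of shape $\mathcal F$ have expected absolute sum $O(n^\chi)$, where each vertex adds $\max\{1,u/2,v/2\}-(u+v)/2$ to $\chi$. This amount is $1/2$ if $u+v=1$, at most $-1/2$ if $uv\ge2$, and zero otherwise.

In $\|X^\ell\|_F^2$ the two walks share both endpoints, and only the endpoints can have $uv=0$. Thus $\chi\le1/2$, unless both walks follow the same simple path. Such paths contribute at most $(1+o(1))\,m\sum_{\mathbf i}w_{\mathbf i}\|T_{\mathbf i}\|_F^2$. This proves the first bound.

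In $\tr X^\ell$, shapes other than a cycle contribute $o(1)$. By \eqref{eq:words}, cycles of length $t\le\ell/2$ traversed $\ell/t$ times contribute at most $k\cdot k\theta^t\cdot\theta^{(\ell-2t)/2}+o(1)=k^2\theta^{\ell/2}+o(1)$. Let $Z$ be the remaining sum, over cycles of length $\ell$. Since $\sum_iw_i\|T_i\|=O(1)$ and $\sum_iw_i^2\|T_i\|^2=O(1/n)$, words with a repeated letter are negligible, and $\Ex Z=\tr H^\ell+o(1)$. For the same reason, vertex-disjoint pairs of cycles contribute $|\tr H^\ell|^2+o(1)$ to $\Ex|Z|^2$. Pairs on the same cycle contribute at most $\ell k^2\theta^\ell+o(1)$, and all other pairs have $\chi<0$. Hence the variance of $Z$ is at most $\ell k^2\theta^\ell+o(1)$, and the second bound follows.
\end{proof}

Write $\det(I-\lambda X)=\sum_\ell c_\ell\lambda^\ell$ and $\adj(I-\lambda X)=\sum_\ell C_\ell\lambda^\ell$. As in \cite{BCG,CLZ}, we bound the second moments of the coefficients. The weights are now matrices, and we keep track of the cancellations with anticommuting variables.

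\begin{propo}\label{pr:coef}
Let $1<\varrho<\theta^{-1/2}$. There is $C$ such that, for $1\le\ell\le m/4$,
$$\Ex\Big(|c_\ell|^2+\frac{\|C_\ell\|_F^2}m\Big)\le\varrho^{-2\ell}e^{C\mathcal R},\qquad\mathcal R=\sqrt\ell+\ell\,(\ell/m)^{1/(2k)} .$$
\end{propo}
\begin{proof}
\emph{Step 1: an integral representation.} By continuity we may assume that the $T_i$ are invertible. For $|\lambda|=|\lambda'|=\varrho$ let $S_i=\lambda T_i\oplus\lambda'\bar T_i$, $S=\diag(S_i)$ and $\mathbf A=A\otimes I_{2k}$. Take Grassmann generators $\xi_{i,u},\bar\xi_{i,u}$, $u=1,\ldots,2k$, and let $\langle\cdot\rangle$ be the normalized Berezin integral with weight $\exp(-\bar\xi S^{-1}\xi)$. By Wick's theorem \cite[Appendix A]{CSS},
$$\big\langle\xi_{u_1}\bar\xi_{v_1}\cdots\xi_{u_q}\bar\xi_{v_q}\,e^{\bar\xi\mathbf A\xi}\big\rangle=\det(I-S\mathbf A)\,\det\big[((I-S\mathbf A)^{-1}S)_{u_tv_{t'}}\big]_{t,t'=1}^q$$
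for any matrix $\mathbf A$ such that the inverse exists, and monomials with unequal numbers of $\xi$ and $\bar\xi$ integrate to zero. The case $\mathbf A=0$ shows that $\langle\cdot\rangle$ factorizes over even functions of distinct agents. Put
$$\hat\xi=\bar\xi S^{-1},\qquad J_i=\sum_{u\le k}\xi_{i,u}\xi_{i,k+u},\qquad J_i'=\sum_{u\le k}\hat\xi_{i,k+u}\hat\xi_{i,u},$$
$$\Phi=\Big\langle e^{\bar\xi\mathbf A\xi}\prod_i(1+\omega J_i)(1+\omega'J_i')\Big\rangle .$$
The constant term of $\Phi$ in $(\omega,\omega')$ is $\det(I-\lambda X)\det(I-\lambda'\bar X)$. The coefficient of $\omega\omega'$ is $\sum_{u,v}\adj(I-\lambda X)_{uv}\adj(I-\lambda'\bar X)_{uv}$. So $|c_\ell|^2$ and $\|C_\ell\|_F^2$ are the coefficients of $(\lambda\lambda')^\ell(\omega\omega')^\iota$ for $\iota=0$ and $\iota=1$.

\emph{Step 2: averaging over the wiring.} A link from $j$ to $i$ contributes to $e^{\bar\xi\mathbf A\xi}$ the factor $1+K_{ij}$, where $K_{ij}=\sum_I\bar\xi_i^I\xi_j^I$. Here $I$ ranges over the non-empty subsets of $\{1,\ldots,2k\}$, and $\xi^I$ and $\bar\xi^I$ are the products in increasing and decreasing order respectively.

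Introduce variables $\psi_I,\phi_I$, commuting for even $|I|$ and Grassmann for odd $|I|$, and the even elements $\alpha_i=\sum_I\bar\xi_i^I\psi_I$ and $\beta_j=\sum_I\phi_I\xi_j^I$. Let $\mathbb W$ be the operation that moves the $\psi$ to the left of the $\phi$, replaces $\psi_I$ by $\partial/\partial\phi_I$, and sets $\phi=0$. Then $\alpha_i$ acts as a derivation that maps $\beta_j$ to $K_{ij}$. Hence $\mathbb W(\alpha_{i_1}\cdots\alpha_{i_q}\beta_{j_1}\cdots\beta_{j_q})$ is the permanent of $[K_{i_tj_{t'}}]$, which is the sum over all matchings of $q$ given inputs to $q$ given outputs. Each such matching has probability $1/(m)_q$. Therefore
\begin{equation}\label{eq:avg}
\Ex\Phi=\sum_q\frac{\mathbb W[P]_q}{(m)_q},\qquad P=\prod_if_i,
\end{equation}
where $[P]_q$ is the part of degree $q$ in $\psi$ and
$$f_i=\big\langle(1+\alpha_i)^{a_i}(1+\beta_i)^{b_i}(1+\omega J_i)(1+\omega'J_i')\big\rangle .$$
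Each $\bar\xi$ produces an entry of $S$, and each $\hat\xi$ an entry of the identity. So $P$ is a polynomial in $\lambda,\lambda'$, and only $q\le2\ell$ contributes to the coefficient of $(\lambda\lambda')^\ell$.

\emph{Step 3: the size of $P$.} Write $f_i=1+u_i+\tilde f_i$, where $u_i$ is the part free of $\omega,\omega'$ that is bilinear in the commuting variables $\psi^e,\phi^e$ and contains no others. Its coefficients are $a_ib_i$ times the even minors of $S_i$. Thus $\sum_iu_i=m(\phi^e)^TQ\psi^e$, where $Q$ is the direct sum of the matrices
$$\lambda^v\lambda'^{v'}\sum_iw_i\,(\wedge^vT_i)\otimes(\wedge^{v'}\bar T_i),\qquad v+v'\in\{2,4,\ldots,2k\}.$$
Exterior powers are multiplicative, so \eqref{eq:words} gives $\|Q^t\|\le k(\varrho^2\theta)^t$. The matrix $B=(\sum_{t\ge0}Q^{*t}Q^t)^{1/2}$ does not depend on the arguments of $\lambda,\lambda'$, and satisfies $I\preceq B\preceq CI$ and $\|BQB^{-1}\|\le1$.

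Let $m^{-1/2}\le r\le1$ and $|\omega|=|\omega'|=m^{-1/2}$. Take $\psi^e=B^{-1}G_1$ and $\phi^e=B^TG_2$ with $\|G_1\|=\|G_2\|=r$. Then $|\sum_iu_i|\le mr^2$. For a polynomial in the Grassmann variables $\psi_I,\phi_I$, let $\|\cdot\|_*$ be the sum of the moduli of its coefficients, with weight $m^{-j/2}$ in degree $j$. This norm is submultiplicative.

Consider a term of $f_i$ with $u$ factors $\alpha_i$ and $v$ factors $\beta_i$, where $u,v\le2k$. By \eqref{eq:deg} its norm is at most $C(d_ir)^{\max\{u,v\}}r^{\min\{u,v\}}$, times $m^{-1/2}$ for each of $\omega,\omega'$ that it contains. A non-constant term without $\omega,\omega'$ has $u,v\ge1$. A non-constant term with $u=v=0$ contains both $\omega$ and $\omega'$. The terms with $u=v=1$ in Grassmann variables have norm at most $Cd_i/m$. Hence
$$|u_i|\le Cd_ir^2,\qquad\|\tilde f_i\|_*\le Cm^{-1/2}d_ir+Cr\sum_{t=2}^{2k}(d_ir)^t .$$
Since $\log(1+y)\le\frac t2y^{2/t}$ for $y\ge0$ and $t\ge2$, we obtain
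$$\log(1+\|\tilde f_i\|_*)\le Cm^{-1/2}d_ir+Cr^{1/k}(d_ir)^2 .$$
Treating $|u|\le1/2$ and $|u|>1/2$ separately gives $\log(|1+u|+y)\le\Re u+4|u|^2+2\log(1+y)$ for $u\in\com$ and $y\ge0$. Summing over the agents and using Assumption~\ref{as:deg},
\begin{equation}\label{eq:P}
\log\|P\|_*\le mr^2+C\sqrt m\,r+Cr^{1/k}mr^2 .
\end{equation}

\emph{Step 4: extracting the coefficient.} Take the coefficient of $(\lambda\lambda')^\ell(\omega\omega')^\iota$ in $P$. Let $P_{t,j}$ be its part of degree $t$ in each of $\psi^e,\phi^e$ and of degree $j$ in each of the two Grassmann families. Only these parts survive $\mathbb W$, and $q=t+j\le2\ell$.

On Grassmann monomials $\mathbb W$ takes the values $0,\pm1$. On the commuting variables it equals the expectation under $\psi^e=B^{-1}G$, $\phi^e=B^T\bar G$, where $G$ is a standard complex Gaussian vector of dimension $N<4^k$. Indeed, the only non-zero second moments of these variables are $\Ex\,\psi^e(\phi^e)^T=I$. Apply Cauchy's estimate and \eqref{eq:P} with $r^2=(t+1)/m$. By homogeneity,
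$$|\mathbb WP_{t,j}|\le\varrho^{-2\ell}\,m^{\iota+j}\,r^{-2t}\,\Ex\|G\|^{2t}\,e^{t+1+C\mathcal R}.$$
Since $\Ex\|G\|^{2t}\le t!\,(t+1)^N$, this gives
$$\frac{|\mathbb WP_{t,j}|}{(m)_q}\le\varrho^{-2\ell}m^\iota\,\frac{m^q}{(m)_q}\,\frac{t!\,e^{t+1}}{(t+1)^t}\,(t+1)^Ne^{C\mathcal R}.$$
On the right, the first fraction is at most $e^{4\ell^2/m}$, and the second is at most $e\sqrt{t+1}$ by Stirling's formula. Summing over $t$ and $j$ in \eqref{eq:avg} proves the claim.
\end{proof}

This bound is useful only while $\ell/n$ is small. The remaining coefficients are controlled in probability in the next proof.

\begin{propo}\label{pr:det}
Fix an open subset $\Omega$ of $\com$ or $\com^3$, a compact set $\Omega_0\subset\Omega$ and $\zeta>0$. Let the $T_i$ be holomorphic and satisfy \eqref{eq:cond} on $\Omega$. Then w.h.p.\ there is a holomorphic function $g$ on $\Omega$ such that, on $\Omega_0$,
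$$|e^{-g}\det(I-X)-h|\le\zeta,\qquad\|e^{-g}\adj(I-X)\|\le n .$$
\end{propo}
\begin{proof}
By the sub-mean value inequality, Propositions~\ref{pr:walks} and \ref{pr:coef} remain true, up to a constant factor, with a supremum over $\Omega_0$ inside the expectations. All bounds below are uniform on $\Omega_0$. Fix $1<\varrho_1<\varrho_2<\varrho<\theta^{-1/2}$. For a small constant $\eta_0>0$ and $\ell\le\eta_0n$, the bound of Proposition~\ref{pr:coef} is at most $C\varrho_2^{-2\ell}$. Hence the terms with $\ell\le\eta_0n$ in
$$\Sigma=\sum_{\ell\ge0}\varrho_1^\ell\,\sup_{\Omega_0}\big(|c_\ell|+m^{-1/2}\|C_\ell\|_F\big)$$
have bounded expected sum.

For the other terms we use that, for any square matrix $Y$ and any $L\ge1$,
\begin{equation}\label{eq:weier}
\log|\det(I-Y)|\le\sum_{\ell=1}^{2L-1}|\tr Y^\ell|+2L\|Y^L\|_F^2 .
\end{equation}
Indeed, $\log|1-y|+\Re\sum_{\ell=1}^{2L-1}y^\ell/\ell\le2L|y|^{2L}$. For $|y|\le1$ this is the usual bound on Weierstrass factors, and for $|y|>1$ it holds term by term. Summing over the eigenvalues of $Y$ and applying Schur's inequality gives \eqref{eq:weier}.

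Take $Y=\lambda X$ with $|\lambda|\le\varrho_2$. By Proposition~\ref{pr:walks}, the supremum of the right side of \eqref{eq:weier} has expectation at most $CL(\varrho_2^2\theta)^Ln+o(n)$. Since $\|Y\|_F\le Cn$, adding $n^{-2L}$ to one entry of $Y$ changes that side by $o(1)$. The determinant is affine in this entry, so each cofactor obeys the same bound as the determinant, up to a factor $3n^{2L}$. As $L$ is arbitrary, for every constant $c>0$ both $|\det(I-Y)|$ and $\|\adj(I-Y)\|_F$ are at most $e^{cn}$ w.h.p. By Cauchy's estimate, the terms of $\Sigma$ with $\ell>\eta_0n$ then sum to at most $Ce^{cn}(\varrho_1/\varrho_2)^{\eta_0n}$, which tends to zero for small $c$. So $\Sigma$ is bounded in probability.

Now let
$$g_L(\lambda)=-\sum_{\ell=1}^L\frac{\lambda^\ell}\ell\,(\tr X^\ell-\tr H^\ell).$$
By Proposition~\ref{pr:walks}, the expected supremum of $|g_L|$ for $|\lambda|\le\varrho_1$ is at most $C+o(1)$, with $C$ independent of $L$. So for every $\pi_0>0$ there is $C_1$, independent of $L$, such that $\Sigma\le C_1$ and $|g_L|\le C_1$ with probability at least $1-\pi_0$ for large $n$. The function
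$$e^{-g_L(\lambda)}\det(I-\lambda X)-\det(I-\lambda H)$$
vanishes to order $L+1$ at $\lambda=0$. On the above event it is bounded by $C_1e^{C_1}+C$ for $|\lambda|\le\varrho_1$. By the Schwarz lemma its modulus at $\lambda=1$ is at most $(C_1e^{C_1}+C)\varrho_1^{-L}$, which is below $\zeta$ for large $L$. With $g=g_L(1)$ we also have $\|e^{-g}\adj(I-X)\|\le C_1e^{C_1}\sqrt m\le n$ for large $n$. Since $\pi_0$ is arbitrary, the claim follows.
\end{proof}

We can now locate the characteristic roots of \eqref{eq:prot}.

\begin{theorem}\label{th:roots}
Let Assumptions~\ref{as:deg} and \ref{as:gain} hold, and let a delay profile be prescribed. There is $\gamma>0$, depending only on the constants in these assumptions, such that almost every digraph has the following property. For all admissible pairs $(\varepsilon,\tau)$, the function $\det\Xi(s)$ has a simple root at $s=0$, and all its other roots satisfy
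$$\Re s<-\gamma_\varepsilon,\qquad\gamma_\varepsilon=\gamma\min\{\varepsilon,1/\varepsilon\}.$$
\end{theorem}
\begin{proof}
By Proposition~\ref{pr:simple} we may work in the configuration model. We apply Proposition~\ref{pr:det} a bounded number of times, and none of the resulting events depends on $(\varepsilon,\tau,s)$.

Let $\gamma\le1$, $s\ne0$ and $\Re s\ge-\gamma_\varepsilon$. Let $s_0$ be the point nearest to $s$ with $\Re s_0\ge0$, and let $p_0=(s_0,\kappa_0,\tau s_0)$ be the corresponding point of $\mathcal K$. Let $p=(s,\kappa,\tau s)$, where $\kappa$ is a square root of $\varepsilon s$ nearest to $\kappa_0$. Since $|\kappa^2-\kappa_0^2|\le\gamma$, we have $|p-p_0|\le\sqrt\gamma$. We shall prove that, at $p$,
\begin{equation}\label{eq:res}
\|T_i\|\le1\quad(i=1,\ldots,n),\qquad\|(I-X)^{-1}\|\le\frac{Cn}{\min\{1,|s|^2\}} .
\end{equation}
By \eqref{eq:red} this excludes all non-null roots with $\Re s\ge-\gamma_\varepsilon$.

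\emph{Large $p$.} If $s\ne s_0$, then $|e_i|\le1$ at both points and $|\kappa_0|\gamma_\varepsilon\le\gamma\sqrt{|s_0|}$. Hence $\|E_i(p)-E_i(p_0)\|\le C\sqrt\gamma\,(1+|s_0|)$. For small $\gamma$, \eqref{eq:loc1} then gives $\|T_i(p)\|\le1.1\|T_i(p_0)\|$. For a constant $\Delta\ge4$ put
$$t_i=\min\{4/5,\,11/\delta_i\}\ \text{ if }d_i>\Delta,\qquad t_i=2/\Delta\ \text{ if }d_i\le\Delta .$$
Then $\sum_iw_it_i\le\frac{11}m\sum_{d_i>\Delta}d_i+2\Gamma/\Delta\le13\Gamma/\Delta$. We fix $\Delta$ so that this is at most $1/4$.

There is $R$ such that $|p|>R$ and $d_i\le\Delta$ imply $\|T_i(p_0)\|\le1/\Delta$. If $|s_0|\ge10\Delta$, this follows from \eqref{eq:loc1}. Otherwise $|\kappa_0|>R-1$, and the least singular value of $D_i+E_i(p_0)$ is at least $|\kappa_0|-\Delta-10\Delta e^\Delta$. Thus $\|T_i(p)\|\le t_i$ for all $i$ whenever $|p|>R$.

Apply Proposition~\ref{pr:det} with $k=1$ and $\zeta=1/4$ to the functions $\lambda\mapsto\lambda t_i$ on $|\lambda|<9/8$. They satisfy \eqref{eq:cond} with $\theta=0.81$, and $|1-\lambda\sum_iw_it_i|\ge3/4$ for $|\lambda|\le1$. So w.h.p.\ the non-negative matrix $X_0=\diag(t_i)A$ has spectral radius below one, and $\|(I-X_0)^{-1}\|\le2n$. The norms of the blocks of $X^\ell$ are bounded by the entries of $X_0^\ell$. The Neumann series now gives \eqref{eq:res} for $|p|>R$.

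\emph{A covering.} Take $r_0$ from Proposition~\ref{pr:mean}, applied with $R+1$. Cover $\mathcal K\cap\{|p|\le R+1\}$ by a bounded number of polydiscs of radius $r_0/2$ centered in this set, one of them at the origin. Apply Proposition~\ref{pr:det} on the concentric polydiscs of radii $2r_0$ and $r_0$, with a small constant $\zeta$ chosen below. On each of them write $F=e^{-g}\det(I-X)$, so that $\|(I-X)^{-1}\|\le n/|F|$.

\emph{Small $p$.} By \eqref{eq:id} and $D_i^{-1}-T_i=D_i^{-1}E_iD_i^{-1}+O(\|E_i\|^2)$,
$$h=\mu_1\kappa^2+\mu_2s^2+O\big(|p|(|s|^2+|\kappa|^2)\big),\qquad\mu_1=\frac{n^2}{m^2},\quad\mu_2=\frac1{m^2}\sum_i\frac{b_i}{a_i}\sum_i\frac{a_i}{b_i}.$$
Here $4/\Gamma\le\mu_1\le\mu_2\le1/4$, the middle inequality being Cauchy--Schwarz. For $s=\kappa=0$ and any $\sigma$, the matrix $I-X$ is equivalent to $\Lin\oplus\Lout$, which has nullity at least two. So $F$, like $h$, vanishes to second order in $(s,\kappa)$. The Schwarz lemma gives $|F-h|\le\zeta r_0^{-2}(|s|^2+|\kappa|^2)$.

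If $\gamma\le\mu_1$, then $\Re(\mu_1\varepsilon+\mu_2s)\ge\frac34\mu_1\varepsilon$, and therefore $|\mu_1\varepsilon+\mu_2s|\ge\frac14\mu_1(\varepsilon+|s|)$. Recall that $\kappa^2=\varepsilon s$ at $p$. For small constants $r_1\le r_0$ and $\zeta$ we conclude that
$$|F(p)|\ge\tfrac18\mu_1|s|(\varepsilon+|s|)\qquad\text{if }|p|\le r_1 .$$
This proves \eqref{eq:res} for $|p|\le r_1$. With \eqref{eq:red} it also shows that the root $s=0$ is simple.

\emph{Intermediate $p$.} Let $r_1<|p|\le R$ and $\sqrt\gamma\le r_1/2$. Then $p$ lies in one of the polydiscs of radius $r_0$, and $|p_0|\ge r_1/2$. Proposition~\ref{pr:mean} gives $|F(p)|\ge cr_1^4-C\sqrt\gamma-\zeta$. This is a positive constant when $\gamma$ and $\zeta$ are small, so \eqref{eq:res} holds here as well.
\end{proof}

The system is not normal, so the location of the roots does not by itself bound the convergence time. The estimate \eqref{eq:res} does.

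\begin{theorem}\label{th:conv}
Under the hypotheses of Theorem~\ref{th:roots}, almost every digraph has the following property. For all admissible pairs $(\varepsilon,\tau)$, all $x_0\in\mathbb R^n$ and all $t\ge0$, the solution of \eqref{eq:prot} satisfies
$$\Big\|x(t)-\frac{\mathbf 1^Tx_0}n\,\mathbf 1\Big\|+\|z(t)\|\le\Big(n+\varepsilon+\frac1\varepsilon\Big)^8e^{-\gamma_\varepsilon t}\,\|x_0\| .$$
\end{theorem}
\begin{proof}
Let $y=(x,z)$, $y_0=(x_0,\mathbf 0)$, $M=M(\varepsilon)$ and $\Lambda=n+\varepsilon+1/\varepsilon$, so that $\|M\|\le C\Lambda$. The Laplace transform of $y$ is
$$Y(s)=\Xi(s)^{-1}\Big(I+\frac{I-e^{-s\mathcal T}}sM\Big)y_0=\frac{y_0}s+\frac{\Xi(s)^{-1}My_0}s .$$
The vectors $v_r=(\mathbf 1,\mathbf 0)$ and $v_l=(\mathbf 1,\mathbf 1)$ satisfy $Mv_r=0$ and $v_l^TM=0$. By Theorem~\ref{th:roots}, the only pole of $\Xi^{-1}$ in $\Re s\ge-\gamma_\varepsilon$ is a simple one at zero. Its residue is $v_rv_l^T/(v_l^T\Xi'(0)v_r)=v_rv_l^T/n$. Moreover $v_l^T\mathcal TMy_0=-\sum_i\tau_i[\Lout z(0)]_i=0$. So the residue of $Y$ at zero is $y_\infty=(\mathbf 1^Tx_0/n)\,v_r$, whatever the delays.

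For $\Re s\ge-\gamma_\varepsilon$ and $|s|\ge4\|M\|$ we have $\|\Xi(s)^{-1}\|\le2/|s|$. The inversion integral of $Y(s)-y_0/s$ therefore converges absolutely, and its contour can be moved across the pole:
$$y(t)-y_\infty=\frac1{2\pi\im}\int_{\Re s=-\gamma_\varepsilon}e^{st}\,\frac{\Xi(s)^{-1}My_0}s\,ds .$$
On the part of this line where $|s|\le4\|M\|$ we have $|s|\ge\gamma/\Lambda$ and $\|V\|\|V^{-1}\|\le C\Lambda$. There \eqref{eq:red} and \eqref{eq:res} give $\|\Xi(s)^{-1}\|\le C\Lambda^4$. The integral is thus at most $C\Lambda^7e^{-\gamma_\varepsilon t}\|x_0\|$, which proves the claim for large $n$.
\end{proof}

\section{Examples}\label{sec:ex}

This section illustrates the theorems and their limits by exact calculations.

The six agents simulated in \cite{ZSF} have in-degrees $(3,2,3,2,2,2)$ and out-degrees $(2,3,2,2,2,3)$. Repeat this pattern $n/6$ times. Then $m/n=7/3$ and $d_i\le5$. For almost every wiring the protocol converges in the whole region $\varepsilon>0$, $0\le\tau_1=\cdots=\tau_n\le1/(4\varepsilon+20)$. In particular, the gain $1.1$ can be kept as the network grows, with any common delay up to $0.04$.

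In the remaining examples $a_i=b_i=a$ for all $i$. The eigenvalues of $M(\varepsilon)$ are then the solutions of
\begin{equation}\label{eq:reg}
(s+\lambda)^2+\varepsilon s=0,
\end{equation}
where $\lambda$ ranges over the eigenvalues of $\Lin=\Lout$.

\emph{Exceptional graphs exist.} Let agent $i$ receive from $i+1,\ldots,i+a$ modulo $n$. One eigenvalue is $\lambda=-\im\pi a(a+1)/n+O(n^{-2})$. For fixed $\varepsilon$, equation \eqref{eq:reg} has the solution $s=-(1+o(1))\lambda^2/\varepsilon$, whose real part is positive. So every fixed gain fails on these graphs for large $n$, even without delay. For $a=1$ the directed cycle is the only strongly connected digraph with the given degrees. Hence degree one cannot be allowed in Assumption~\ref{as:deg}, even if only strongly connected digraphs are counted.

\emph{The rate.} Let $\tau=0$. For $\lambda=0$, equation \eqref{eq:reg} has the solution $-\varepsilon$. For $\lambda\ne0$ its solutions have product $\lambda^2$ and sum $-(\varepsilon+2\lambda)$, so one of them is non-null with modulus at most $8a^2/\varepsilon$. The decay rate is thus at most $\min\{\varepsilon,8a^2/\varepsilon\}$. This matches Theorem~\ref{th:roots} up to a constant, and shows that on almost every regular digraph of fixed degree $a\ge2$ the best gain is of order one.

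\emph{The delay.} The trace of $M(\varepsilon)$ is $-n(2a+\varepsilon)$, so some eigenvalue has modulus at least $a+\varepsilon/2$. With a common delay, stability requires the product of the delay and this modulus to be below $\pi/2$ (compare the crossing condition in \cite[Theorem 1]{ZSF}). So $1/4$ cannot be replaced by $\pi$ in \eqref{eq:adm}.

\emph{Mean degree two.} Letting $\varepsilon\to\infty$ in \eqref{eq:reg} shows that stability for all gains requires $|\arg\lambda|\le\pi/4$. By \cite{Co}, the non-null eigenvalues for almost every regular digraph satisfy $|\lambda-a|\le\sqrt a+o(1)$. The limiting disc lies strictly inside this sector for $a>2$ and touches its boundary for $a=2$. This is the reason for the two cases of Assumption~\ref{as:gain}.

\section{Conclusions}\label{sec:end}

For prescribed degrees that are at least two, with bounded second moment and mean bounded away from two, the storage protocol reaches the exact average on almost every large digraph for every gain. The only requirement is a local bound on each delay, and the rate does not deteriorate with the size of the network.

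The results are asymptotic and do not certify a given graph. They do not cover time-varying delays, delay profiles chosen with knowledge of the wiring, or unbounded gains when the mean degree tends to two. These cases, and the best constant in \eqref{eq:adm}, are left for future work.

\end{document}
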